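# Subset Selection in Contextual Bandits within Logarithmic Factors of the Bayes-Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian subset selection, a learner holds a prior over the parameter of a contextual bandit and must find the best $K$ of $N$ correlated arms. The optimal policy solves a dynamic program over posteriors, and existing guarantees do not say how close an efficient method can come to it. We propose a polynomial-time method that competes with this policy under every Gaussian prior and every collection of linear Gaussian observations with bounded signal-to-noise ratio. If some adaptive policy has error $\delta$ with $n$ observations on average, our method has error $O(\delta)$ with $O(n\log(2K)\log(N/\delta)\log(1/\delta))$ observations. The factor is independent of the dimension. It is logarithmic in $K$, although there are $\binom NK$ possible answers. The guarantee extends, with further logarithms, to a class of nonlinear rewards. In contrast, we show that ratio-based re-sampling and entropy search can each lose a polynomial factor.

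## Introduction

Many decisions consist of choosing a few items from a large pool, such as the customers who will see an advertisement. In a contextual bandit (CB) the items are arms that share an unknown parameter, so one observation can be informative about many of them. The learner observes action sets from a family $\mathcal I$ and then recommends a target set from a family $\mathcal Z$. It wants to be correct with high probability after few observations.

Li, Du, and Zhu (2021) gave a Bayesian formulation of this task and proposed Bayesian Re-sample Explore (BRE). BRE draws two competing target sets from the posterior and plays an action that separates them. It outperforms confidence-bound methods in their experiments. Their analysis leaves a basic question open: *can an efficient method use nearly as few observations as the best policy for the given prior?*

There are two obstacles. First, the best policy is adaptive. It may take an observation only to learn which observation to take next, so a greedy rule has no evident guarantee. Second, the answer is a subset, and it can carry about $K\log(N/K)$ nats. We show that greedily collecting this information can waste a factor of almost $K$.

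We answer the question with Anchored Re-sample Exploration (ARE). ARE stores a few posterior samples of the optimal set as *anchors*, one for each accuracy $K,K/2,K/4,\dots$. It explores the outcome of a small random test of the finest reliable anchor, and this outcome carries only $O(\log N)$ nats. Our analysis shows that at every posterior one of three things holds:

1. Some single action is informative about the test.
2. Re-sampling produces an anchor that is twice as accurate.
3. No policy can cheaply do much better than stopping.

This gives the approximation factor stated in the abstract (Theorems 1 and 2). The same result covers selecting the best arm in each of $K$ contexts, and Theorem 3 treats nonlinear rewards. To our knowledge, no approximation factor polylogarithmic in $N$ was known for these problems under correlated priors.

## Related Work

### Multi-Armed Bandit Problems

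Posterior re-sampling for best arm identification goes back to Russo (2016). Jang, Komiyama, and Yamazaki (2024) average both the error and the sample size over the prior, as we do. They show that methods which are $\delta$-correct at every parameter have infinite average cost under independent Gaussian priors. Huang, Hou, and Tan (2026) sharpen their bounds. Russo and Pacchiano (2026) determine the rate in $\delta$ for dependent priors, with constants that depend on the prior and the number of arms. For independent arms and a fixed budget, the reward of the optimal policy can be approximated within a constant (Guha and Munagala 2007; Guha 2026).

### Pure Exploration in Linear Bandits

In linear bandits (LB), most guarantees concern a fixed parameter (Soare, Lazaric, and Munos 2014; Xu, Honda, and Sugiyama 2018; Fiez et al. 2019). This includes those for subsets (Katz-Samuels et al. 2020; Réda, Kaufmann, and Delahaye-Duriez 2021). Posterior sampling can attain the optimal asymptotic rate at a fixed parameter (Li, Jamieson, and Jain 2024; Kone, Jourdan, and Kaufmann 2025). These results do not compare with the best policy for a prior.

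### Greedy Bayesian Design

The knowledge gradient (Frazier, Powell, and Dayanik 2009) and entropy search (Hennig and Schuler 2012) are standard rules for correlated Gaussian beliefs. Approximation factors are known for explicit finite lists of hypotheses (Golovin, Krause, and Ray 2010; Chen, Hassani, and Krause 2017; Gan, Jia, and Li 2021). They grow at least logarithmically with the length of the list, and hence at least linearly with the dimension of a discretized parameter. Mussmann (2026) bounds the approximation ratio of greedy design for linear regression, where the risk does not depend on the observed values.

## Problem Formulation

The parameter $\theta^*\in\mathbb R^d$ is drawn from a known prior $\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$. Playing an action set $I$ from the finite family $\mathcal I$ returns

$$r_I=X_I^\top\theta^*+\text{independent standard Gaussian noise},\tag{1}$$

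where $X_I$ is a known matrix with $d$ rows. Its columns may be the contexts of the arms in $I$, or it may be the single column equal to their sum. The signal-to-noise ratio is $\beta=\max_I\|X_I^\top\Sigma_0X_I\|_{\rm op}$.

Each arm $i\in[N]$ has a score $v_i(\theta)$, a known affine function that need not be related to the $X_I$. We consider two target families, with $1\le K<N$.

**Explore-K:** $\mathcal Z$ contains all sets of $K$ arms (Kalyanakrishnan and Stone 2010). The optimal set $Z^*(\theta)$ consists of the $K$ highest-scoring arms. It maximizes $\sum_{i\in Z}h(v_i(\theta))$ for every increasing $h$.

**One arm per group:** The arms form $K$ disjoint groups, and each target set has one arm from each group. The set $Z^*(\theta)$ contains the best arm of each group. Special cases are finding the best action for each context, finding all arms above a threshold, and ranking.

Arms that compete with each other have distinct score functions, so ties have probability zero. For target sets, write $\operatorname{dist}(Z,Z')=|Z\setminus Z'|$.

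We study exact selection, that is, tolerance $\varepsilon=0$, as in the experiments of Li, Du, and Zhu (2021).

## Bayesian Framework

After $t$ observations the posterior is $p_t=\mathcal N(\mu_t,\Sigma_t)$, with $\Sigma_t\preceq\Sigma_0$. A policy consists of an action set selection rule, a stopping time $\tau$ and a recommendation $\hat Z\in\mathcal Z$. All three may be adaptive and randomized.

**Definition 1.** *The pair $(n,\delta)$ is achievable if some policy has $\mathbb E\tau\le n$ and $\mathbb P(\hat Z\ne Z^*(\theta^*))\le\delta$, both averaged over the prior.*

This policy may use unlimited computation. Our tool for comparing against it is the following notion.

**Definition 2.** *A convex label is a function $W(\theta)$ with finitely many values whose level sets are convex up to null sets. Under a given law of $\theta$, its influence matrix is $\Gamma(W)=\operatorname{Cov}(\mathbb E[\theta\mid W])$.*

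**Lemma 1.** *Let $\theta\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, and let $W$ be a convex label. Run any policy with $\mathbb E\tau<\infty$ on $\theta$, and let $\mathcal T$ be its transcript, including its random seed. Let $W'$ be a copy of $W$ independent of $\mathcal T$. For every measurable set $F$,*

$$\sqrt{\mathbb P((W',\mathcal T)\in F)}\le\sqrt{\mathbb P((W,\mathcal T)\in F)}+5\sqrt{\mathbb E\sum_{t=1}^{\tau}\operatorname{tr}\big(X_{I_t}^\top\Gamma(W)X_{I_t}\big)}.\tag{2}$$

The matrix $\Gamma(W)$ is computed before any observation is made. So if no single action is informative about a convex label now, no short adaptive policy can learn it. Lemma 1 plays the role that the inequality of O'Donnell et al. (2005) plays for decision trees, and $\Gamma$ is related to the convex influences of De, Nadimpalli, and Servedio (2022). The proof is in Appendix A.

The set $Z^*$ is itself a convex label, but its entropy is too large for our purpose. We construct smaller labels next.

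## Method

We first give the selection and stopping rules, and then the full algorithm and its guarantees. Throughout, $n\ge1$, $0<\delta\le1/60$ and $\lambda=\delta/n$. The letter $C$ denotes universal constants.

### Action Set Selection Rule

Let $J=\lceil\log_2K\rceil+1$. Level $j\in\{0,\dots,J\}$ has radius $k_j=2^{j-1}$ and an anchor $A_j\in\mathcal Z$. The current failure probability of a set $A$ at level $j$ is

$$u_j(A)=\mathbb P_{\theta\sim p_t}\big(\operatorname{dist}(Z^*(\theta),A)>k_j\big).$$

Thus $u_J=0$, and $u_0(A)$ is the posterior error of recommending $A$.

**Local tests.** Each level $j$ and anchor $A$ define a random label $W_S$. For $j\ge1$ it is as follows.

- *Explore-K.* Put each arm in $S$ independently with probability $1/(4k_j)$. The label records the best arm of $S\setminus A$, the worst arm of $S\cap A$, and which of the two is better. Undefined entries are omitted.
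- *One arm per group.* Put each group in $S$ independently with probability $1/(4k_j)$. Find the first group in $S$ whose best arm is not in $A$. The label is that arm, or $\emptyset$ if there is no such group.

At level $0$ the label is not random. For groups, let $S$ contain all groups. For Explore-K, the label is the lexicographically first pair $i\in A$, $i'\notin A$ with $v_{i'}>v_i$, or $\emptyset$ if there is none. In both cases the label is $\emptyset$ exactly when $Z^*=A$.

For fixed $S$, every level set of these labels is an intersection of halfspaces. So each label is convex, and it has at most $N^2$ values.

A value $w$ *refutes* $Z$ if $\{W_S=w\}\cap\{Z^*=Z\}$ is a null set. A test never refutes the true answer, and it often refutes an answer that is far from the truth.

**Lemma 2.** *Let $j\ge1$. Suppose that $\theta$ has no ties, $\operatorname{dist}(Z^*(\theta),A)\le k_j$, and $Z\in\mathcal Z$ satisfies $\operatorname{dist}(Z^*(\theta),Z)>k_j/2$. Then $W_S(\theta)$ refutes $Z$ with probability at least $1/256$ over $S$.*

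The test does not depend on $Z$, and it resolves half the radius of its own anchor. Subsampling to expose a single discrepancy is familiar from sketching and property testing (Broder 1997; Ergün et al. 2000). Here the sketch must also be convex in $\theta$. The proof is in Appendix B.

**Selection rule.** At a given level, with its anchor, define under $p_t$

$$\rho_t(I)=\mathbb E_S\operatorname{tr}\big(X_I^\top\Gamma(W_S)X_I\big),\qquad\rho_t=\max_{I\in\mathcal I}\rho_t(I).\tag{3}$$

ARE plays an action with the largest estimated $\rho_t(I)$. To estimate it, draw $S$ and $\theta\sim p_t$, and re-sample $\theta'\sim p_t$ until $W_S(\theta')=W_S(\theta)$. The two draws are independent given $S$ and their common label, so

$$\rho_t(I)=\mathbb E\big\langle X_I^\top(\theta-\mu_t),\,X_I^\top(\theta'-\mu_t)\big\rangle.\tag{4}$$

### Stopping Rule

ARE stops when the anchor of level $0$ has posterior error of order $\delta$. It also stops when $\rho_t$ is of order $\lambda$. The second condition abandons rare parameters that are too expensive to resolve, and Theorem 1 accounts for the resulting errors.

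### Anchored Re-sample Exploration

Let $\Lambda=\log(2K)\log(N/\delta)\log(1/\delta)$ and

$$\bar T=C\min\{(1+\beta)\Lambda n,\ \Lambda n+d\log(2+d\beta)\},\qquad T_{\max}=\lceil\bar T/\delta\rceil,\tag{5}$$

with $C$ large enough. Hats denote Monte Carlo estimates.

**Algorithm 1: Anchored Re-sample Exploration**

**Input:** prior $p_0$, $n$, $\delta$. Choose $A_0,\dots,A_J\in\mathcal Z$ arbitrarily. For $t=0,1,\dots$:

1. Draw parameters from $p_t$, and call their optimal sets *candidates*.
2. For every level $j$: if $\hat u_j(A_j)>0.45$ and some candidate $Z$ has $\hat u_j(Z)\le0.15$, set $A_j\leftarrow Z$.
3. Let the *working level* $j$ be the smallest one with $\hat u_j(A_j)\le0.45$. Estimate (3) at this level.
4. Stop and recommend $A_j$ if $\max_I\hat\rho_t(I)\le2\lambda$, or if $j=0$ and $\hat u_0(A_0)\le2\delta$, or if $t=T_{\max}$.
5. Otherwise play $\operatorname{argmax}_I\hat\rho_t(I)$ and update the posterior.

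Call a round *accurate* if the following hold:

- Every $\hat u$ is within $\delta$ of its true value.
- Every $\hat\rho$ is within $\lambda$ of its true value.
- For every $j$, if $\mathbb P_{\theta\sim p_t}(u_j(Z^*(\theta))\le0.1)>1/4$, then some candidate has $u_j\le0.1$.

We use enough posterior draws to make each round accurate with conditional probability at least $1-\delta/(T_{\max}+1)$. Appendix C shows that polynomially many draws suffice.

### Stopping Guarantee of ARE

**Theorem 1.** *If $(n,\delta)$ is achievable, then ARE satisfies $\mathbb P(\hat Z\ne Z^*(\theta^*))\le C\delta$.*

### Sample Complexity for ARE

**Theorem 2.** *If $(n,\delta)$ is achievable, then ARE satisfies*

$$\mathbb E\tau\le C(1+\beta)\log(2K)\log(N/\delta)\log(1/\delta)\cdot n.\tag{6}$$

*It also satisfies $\mathbb E\tau\le C\Lambda n+Cd\log(2+d\beta)$. Its expected number of arithmetic operations and random draws is polynomial in the input size, $\beta$, $n$ and $1/\delta$.*

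Neither theorem assumes anything about gaps, correlations or the span of the contexts. The second bound shows that a large signal-to-noise ratio costs only an additive term. The value of $n$ need not be known in advance. Since the prior is known, one can simulate ARE offline for $n=1,2,4,\dots$ and keep the first value whose estimated error and length meet the bounds.

The proof imagines restarting the optimal policy from the current posterior. If $\rho_t$ is small, Lemma 1 says that this policy's answer is almost independent of the test. Its answer is then rarely refuted even by the test of an independent parameter. By Lemma 2, this forces most independent posterior draws inside the anchor's radius to lie within half that radius of the truth, so step 2 finds a finer anchor. If $\rho_t$ is large, the entropy of the test falls, and this entropy is only $O(\log N)$. Appendix C has the complete proof.

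### Nonlinear Rewards

Replace (1) by a scalar reward $r_I=\psi_I(x_I^\top\theta^*)+\text{standard Gaussian noise}$, and keep $\beta=\max_Ix_I^\top\Sigma_0x_I$.

**Assumption 1.** *Each $\psi_I$ is a known smooth bijection of $\mathbb R$. For some $B\ge1$ and all $j\ge1$, the $j$th derivatives of $\psi_I$ and $\psi_I^{-1}$ are at most $j!B^j$ in absolute value.*

Examples are $u+\tanh u$ and $u+\frac12\sin u$.

**Theorem 3.** *Under Assumption 1, if $(n,\delta)$ is achievable, then ARE can be run on transformed rewards so that its error is at most $C\delta$ and*

$$\mathbb E\tau\le(1+\beta)B^4\operatorname{polylog}\big(NnB(1+\beta)/\delta\big)\cdot n.$$

The proof, in Appendix D, shows that linear and nonlinear observations can simulate each other.

## Linear Bandit Examples

Two natural rules fail to have such a guarantee, even with scalar rewards and a standard Gaussian prior. In both examples $\beta=1$ and $\delta$ is any fixed constant. Proofs are in Appendix E.

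**BRE-R.** This is the variant of BRE for which Li, Du, and Zhu (2021) bound the sample complexity. Following Xu, Honda, and Sugiyama (2018), it writes the difference of two competing targets as a combination of action contexts with least $\ell_1$ norm. It plays only actions in that combination.

**Proposition 1.** *For $K=1$ and every power of two $N\ge8$, there is an instance where $(O_\delta(N\log^2N),\delta)$ is achievable, but BRE-R with any stopping rule needs $\mathbb E\tau=\Omega(N^2/\log N)$ to have error at most $1/2$.*

**Entropy search.** This rule plays the action whose reward has the largest mutual information with $Z^*$.

**Proposition 2.** *For every $K\ge2$, there is an Explore-K instance with $N=2K^4$ where $(O_\delta(K^3\log^3K),\delta)$ is achievable, but entropy search with any stopping rule needs $\mathbb E\tau\ge K^4/4$ to have error at most $1/2$.*

### Discussion for LB

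BRE-R considers one comparison at a time, so it misses actions that help many comparisons at once. Entropy search is drawn to the many details of answers that are unlikely to be correct. ARE averages over comparisons, and it examines fine details only after a coarse anchor is reliable.

## Conclusion

We have shown that Bayesian subset selection with correlated arms can be solved in polynomial time within logarithmic factors of the optimal adaptive policy. The main device is a hierarchy of small convex tests, which replaces the entropy of the answer by $O(\log(2K)\log N)$.

The result has three limits. The error grows by a universal constant, which is large and which we have not optimized. The prior is Gaussian. The tolerance is zero. Positive tolerance and general matroid constraints remain open.

## References

Brascamp, H. J.; and Lieb, E. H. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

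Broder, A. 1997. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*.

Chen, Y.; Hassani, S. H.; and Krause, A. 2017. Near-optimal Bayesian active learning with correlated and noisy tests. In *AISTATS*.

De, A.; Nadimpalli, S.; and Servedio, R. 2022. Convex influences. In *ITCS*.

Ergün, F.; Kannan, S.; Kumar, R.; Rubinfeld, R.; and Viswanathan, M. 2000. Spot-checkers. *J. Comput. Syst. Sci.* 60.

Fiez, T.; Jain, L.; Jamieson, K.; and Ratliff, L. 2019. Sequential experimental design for transductive linear bandits. In *NeurIPS*.

Fradelizi, M. 1997. Sections of convex bodies through their centroid. *Arch. Math.* 69.

Frazier, P.; Powell, W.; and Dayanik, S. 2009. The knowledge-gradient policy for correlated normal beliefs. *INFORMS J. Comput.* 21.

Gan, K.; Jia, S.; and Li, A. 2021. Greedy approximation algorithms for active sequential hypothesis testing. In *NeurIPS*.

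Golovin, D.; Krause, A.; and Ray, D. 2010. Near-optimal Bayesian active learning with noisy observations. In *NeurIPS*.

Gross, L. 1975. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.

Guha, S. 2026. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156.

Guha, S.; and Munagala, K. 2007. Approximation algorithms for budgeted learning problems. In *STOC*.

Hennig, P.; and Schuler, C. 2012. Entropy search for information-efficient global optimization. *JMLR* 13.

Huang, Y.; Hou, Y.; and Tan, V. Y. F. 2026. Bayesian fixed-confidence best-arm identification with abstention. arXiv:2610.30384.

Jang, K.; Komiyama, J.; and Yamazaki, K. 2024. Fixed confidence best arm identification in the Bayesian setting. In *NeurIPS*.

Kalyanakrishnan, S.; and Stone, P. 2010. Efficient selection of multiple bandit arms: Theory and practice. In *ICML*.

Katz-Samuels, J.; Jain, L.; Karnin, Z.; and Jamieson, K. 2020. An empirical process approach to the union bound. In *NeurIPS*.

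Kone, C.; Jourdan, M.; and Kaufmann, E. 2025. Pareto set identification with posterior sampling. In *AISTATS*.

Li, J.; Du, C.; and Zhu, J. 2021. A Bayesian approach for subset selection in contextual bandits. In *AAAI*.

Li, Z.; Jamieson, K.; and Jain, L. 2024. Optimal exploration is no harder than Thompson sampling. In *AISTATS*.

Lou, M.; Bresler, G.; and Pananjady, A. 2024. Computationally efficient reductions between some statistical models. arXiv preprint.

Mussmann, S. 2026. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.

Nacu, Ş.; and Peres, Y. 2005. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.

O'Donnell, R.; Saks, M.; Schramm, O.; and Servedio, R. 2005. Every decision tree has an influential variable. In *FOCS*.

Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Sci. Math.* 34.

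Réda, C.; Kaufmann, E.; and Delahaye-Duriez, A. 2021. Top-m identification for linear bandits. In *AISTATS*.

Russo, A.; and Pacchiano, A. 2026. The shape of sample complexity in Bayesian best-arm identification. arXiv:2612.24843.

Russo, D. 2016. Simple Bayesian algorithms for best arm identification. In *COLT*.

Soare, M.; Lazaric, A.; and Munos, R. 2014. Best-arm identification in linear bandits. In *NeurIPS*.

Xu, L.; Honda, J.; and Sugiyama, M. 2018. A fully adaptive algorithm for pure exploration in linear bandits. In *AISTATS*.

## Appendix A: Proof of Lemma 1

We use three classical facts.

- Marginals of log-concave functions are log-concave (Prékopa 1973).
- A smooth density $q$ with $G=-\nabla^2\log q\succ0$ has covariance at most $\mathbb E_qG^{-1}$ (Brascamp and Lieb 1976).
- If $\bar q$ is the density of $\mathcal N(0,Q)$ and $\ell=\log(q/\bar q)$, then $\mathbb E_q\ell\le\frac12\mathbb E_q[\nabla\ell^\top Q\nabla\ell]$ (Gross 1975).

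The next lemma is in the spirit of Fradelizi's (1997) bound on the maximum of a centered log-concave function. Because it holds pointwise, it will apply to adaptive designs.

**Lemma 3.** *Let $\nu$ be $\mathcal N(\mu,\Sigma)$ conditioned on a convex set of positive measure. Write its mean as $\mu+b$ and its covariance as $\Sigma-D$. For $X\in\mathbb R^{d\times k}$, let $q$ and $\bar q$ be the densities of $Y=X^\top\theta+\mathcal N(0,\mathrm{Id})$ under $\theta\sim\nu$ and $\theta\sim\mathcal N(\mu+b,\Sigma)$, respectively. Then $M=X^\top DX\succeq0$, and $q(y)\le e^{\operatorname{tr}M}\bar q(y)$ for all $y$.*

*Proof.* Translate so that $\mu+b=0$, and put $Q=\mathrm{Id}+X^\top\Sigma X$. Both densities have mean zero. The covariance of $\bar q$ is $Q$, and that of $q$ is $Q-M$.

The density $f$ of $\nu$ relative to $\mathcal N(0,\Sigma)$ is log-concave. We have $q(y)/\bar q(y)=\mathbb E[f(\theta)\mid Y=y]$ in the Gaussian model. The conditional law there is Gaussian, with fixed covariance and mean linear in $y$. By Prékopa's theorem, $\ell=\log(q/\bar q)$ is concave.

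Let $G=-\nabla^2\log q$. Concavity of $\ell$ gives $G\succeq Q^{-1}$. Differentiating the convolution gives $G=\mathrm{Id}-\operatorname{Cov}_\nu(X^\top\theta\mid Y=y)\preceq\mathrm{Id}$. By the Brascamp–Lieb inequality,

$$M\succeq\mathbb E_q[Q-G^{-1}]\succeq0.$$

Since $G\preceq\mathrm{Id}$ and $Q-G^{-1}\succeq0$,

$$\mathbb E_q\operatorname{tr}(QG)-k=\mathbb E_q\operatorname{tr}\big(G(Q-G^{-1})\big)\le\operatorname{tr}M.$$

Put $m=\operatorname{tr}(Q^{-1}M)\le\operatorname{tr}M$. We have $\nabla\ell=\nabla\log q+Q^{-1}y$. Integration by parts is valid because $\nabla\log q$ is Lipschitz and $q$ has Gaussian tails. It gives

$$\mathbb E_q\nabla\ell=0,\qquad\mathbb E_q\langle\nabla\ell,Y\rangle=-m,\qquad\mathbb E_q[\nabla\ell^\top Q\nabla\ell]=\mathbb E_q\operatorname{tr}(QG)-k-m.$$

Gross's inequality now yields $\mathbb E_q\ell\le(\operatorname{tr}M-m)/2$. By concavity, for every $y$,

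$$\ell(y)\le\mathbb E_q\big[\ell(Y)+\langle\nabla\ell(Y),y-Y\rangle\big]\le(\operatorname{tr}M+m)/2\le\operatorname{tr}M.\qquad\square$$

*Proof of Lemma 1.* Let the value $w$ have probability $\pi_w>0$, and let $b_w,D_w$ be as in Lemma 3 for its level set. By the law of total covariance,

$$\Gamma(W)=\sum_w\pi_wb_wb_w^\top=\sum_w\pi_wD_w.\tag{7}$$

Let $P$ be the law of $\mathcal T$, and let $P_w$ be its law given $W=w$. Let $\bar P_w$ be its law under $\theta\sim\mathcal N(\mu+b_w,\Sigma)$. By absolute continuity, $\tau$ is finite under all three. Define

$$R_s=\sum_{t\le s}\operatorname{tr}(X_{I_t}^\top D_wX_{I_t}),\qquad a_w=\mathbb E_PR_\tau,\qquad c_w=\mathbb E_P\sum_{t\le\tau}\|X_{I_t}^\top b_w\|^2.$$

By (7), both $\sum_w\pi_wa_w$ and $\sum_w\pi_wc_w$ equal the expectation in (2). Call it $\iota$.

Fix the seed and the first $s$ rewards. The actions are then determined, and the density of these rewards equals their density under the corresponding fixed design. By Lemma 3, the likelihood ratio of $P_w$ to $\bar P_w$ at time $s$ is at most $e^{R_s}$, and $R_s$ is nondecreasing.

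The event $\{\tau>s,\ R_s\le1<R_{s+1}\}$ is determined at time $s$. Summing over $s$ gives $P_w(R_\tau>1)\le e\bar P_w(R_\tau>1)$. So for every event $E$,

$$P_w(E)-\bar P_w(E)\le\mathbb E_{\bar P_w}[e^{R_\tau}-1;\,R_\tau\le1]+e\bar P_w(R_\tau>1)\le e\,\mathbb E_{\bar P_w}\min(R_\tau,1).\tag{8}$$

Write $h(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$. Recall that $h^2\le2\,\mathrm{TV}$ and $h^2\le\mathrm{KL}$. The triangle inequality also gives

$$\sqrt{\mathbb E_{P'}f}\le\sqrt{\mathbb E_Pf}+h(P,P')\quad\text{for }0\le f\le1.\tag{9}$$

Couple $\theta$ with $\theta+b_w$. Convexity and the chain rule for relative entropy give $h^2(P,\bar P_w)\le\mathrm{KL}(P\|\bar P_w)\le c_w/2$. Combining this with (8) and (9),

$$h(P_w,P)\le\sqrt{2e}\big(\sqrt{a_w}+\sqrt{c_w/2}\big)+\sqrt{c_w/2}.$$

By Minkowski's inequality,

$$\Big(\sum_w\pi_wh^2(P_w,P)\Big)^{1/2}\le\big(\sqrt{2e}+\sqrt e+1/\sqrt2\big)\sqrt\iota\le5\sqrt\iota.$$

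The left side is the distance $h$ between the laws of $(W,\mathcal T)$ and $(W',\mathcal T)$. Apply (9) to the indicator of $F$. $\square$

## Appendix B: Proof of Lemma 2

Write $k=k_j$, $p=1/(4k)$, $s=\lceil k/2\rceil$ and $Z'=Z^*(\theta)$.

**Explore-K.** Let $E=Z'\triangle A$, so $|E|\le2k$. Choose $U\subseteq Z\setminus Z'$ and $U'\subseteq Z'\setminus Z$, each of size $s$. For $(a,b)\in U\times U'$, consider the event

$$S\cap(E\cup U\cup U')=\{a,b\}.$$

These events are disjoint. Since $|E|+2s-2\le3k$, their total probability is at least

$$s^2p^2(1-p)^{3k}\ge\tfrac1{64}\cdot\tfrac14=\tfrac1{256}.$$

On such an event, $b\in Z'$ and $a\notin Z'$. Every other arm of $S$ belongs to $Z'$ exactly when it belongs to $A$. There are four cases.

1. If $a,b\notin A$, then $b$ is the only arm of $S\setminus A$ in $Z'$. The label reports that $b$ is the best arm of $S\setminus A$.
2. If $a,b\in A$, then $a$ is the only arm of $S\cap A$ outside $Z'$. The label reports that $a$ is the worst arm of $S\cap A$.
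3. If $a\in A$ and $b\notin A$, the label reports $b$ and $a$ for the same reasons. It also reports that $b$ is better.
4. If $a\notin A$ and $b\in A$, then $S\cap A=S\cap Z'$. The label reports that the worst arm of $S\cap A$ beats the best arm of $S\setminus A$.

In every case the value of the label implies $v_b>v_a$. Since $Z$ contains $a$ but not $b$, this value refutes $Z$.

**One arm per group.** Let $E$ be the set of groups where $Z'$ and $A$ differ, so $|E|\le k$. Let $U$ consist of $s$ groups where $Z'$ and $Z$ differ. With probability at least $sp(1-p)^{3k/2}\ge1/256$, the set $S\cap(E\cup U)$ is a single group $G\in U$.

If $G\in E$, the label names the best arm of $G$. Otherwise the label is $\emptyset$, which says that the best arm of $G$ is the one in $A$. Either way the label determines the best arm of $G$, and this arm is not in $Z$. $\square$

## Appendix C: Proofs of Theorems 1 and 2

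We first analyze an *ideal run*. It has no cap $T_{\max}$. Whenever a round would be inaccurate, it uses exact values and takes all of $\mathcal Z$ as candidates. Accuracy depends only on the history and the algorithm's own draws, so the ideal run is a policy, and all its rounds are accurate. It has the following properties.

- **(P1)** The working level $j$ has $u_j(A_j)\le1/2$. If $j\ge1$, then $\mathbb P_{\theta\sim p_t}(u_{j-1}(Z^*(\theta))\le0.1)\le1/4$, since otherwise step 2 would have made level $j-1$ eligible.
- **(P2)** Replacing $A_j$ lowers $u_j(A_j)$ by at least $0.2$.
- **(P3)** If $I$ is played, then $\rho_t(I)\ge\max(\lambda,\rho_t/3)$. If in addition $j=0$, then $u_0(A_0)\ge\delta$.
- **(P4)** At stopping, either $\rho_t\le3\lambda$, or $j=0$ and $u_0(A_0)\le3\delta$.

Fix a policy $\pi^*$ that achieves $(n,\delta)$. Let $n_t$ and $\delta_t$ be its expected length and its error when it is run afresh on a parameter drawn from $p_t$. They are posterior expectations of fixed integrable functions of $\theta^*$. Hence

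$$V_t=\delta+\delta_t+\lambda n_t$$

is a positive martingale with $V_0\le3\delta$.

Put $e_t=u_0(A_0)$ if the working level is $0$, and $e_t=1$ otherwise.

**Lemma 4.** *In every round, $e_t\le C_1(\delta_t+n_t\rho_t)$, where $C_1=512000$.*

*Proof.* Draw $\theta,\theta'\sim p_t$ and $S$ independently. Run $\pi^*$ on $\theta$, and let $\tilde Z$ be its answer. The label $W_S(\theta)$ refutes $\tilde Z$ with probability at most $\delta_t$. Apply Lemma 1 for each $S$, square, and average over $S$. The run of $\pi^*$ does not depend on $S$, so

$$\mathbb P\big(W_S(\theta')\text{ refutes }\tilde Z\big)\le2\delta_t+50n_t\rho_t.\tag{10}$$

Suppose $j=0$. The answer $A_0$ is refuted whenever the label is not $\emptyset$, which has probability $e_t$. Every other answer is refuted whenever the label is $\emptyset$, which has probability $1-e_t\ge e_t$. So the left side of (10) is at least $e_t$.

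Suppose $j\ge1$, and write $Z'=Z^*(\theta')$. By (P1), with probability at least $1/4$ we have both $\operatorname{dist}(Z',A_j)\le k_j$ and $u_{j-1}(Z')>0.1$. Therefore

$$\mathbb P\big(\operatorname{dist}(Z',A_j)\le k_j,\ \operatorname{dist}(Z',Z^*(\theta))>k_j/2\big)\ge1/40.$$

Replacing $Z^*(\theta)$ by $\tilde Z$ loses at most $\delta_t$. By Lemma 2, the left side of (10) is at least $(1/40-\delta_t)/256$. Rearranging proves the claim. $\square$

**Length of the ideal run.** Let $L=\log(eN^2/\delta)$. Let $H_t^j\le L$ be the posterior entropy of the level-$j$ label, averaged over $S$. Define

$$F_t^j=H_t^j/L+5u_j(A_j)\in[0,6],\qquad\Phi_t=\sum_{j=0}^JV_t\log(1+F_t^j/V_t).$$

By (P2), replacing an anchor does not increase $F_t^j$. An observation preserves $u_j(A_j)$ in expectation and does not increase $H_t^j$ in expectation. So each $F^j$ is a supermartingale.

Suppose that $I$ is played, and put $Q=\mathrm{Id}+X_I^\top\Sigma_tX_I\preceq(1+\beta)\mathrm{Id}$. For a label $W$, put $M=X_I^\top\Gamma(W)X_I$. The average covariance of $r_I$ given $W$ is $Q-M$. Gaussians maximize entropy for a given covariance, and $\log\det$ is concave. So the mutual information of $W$ and $r_I$ is at least

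$$\tfrac12\log\det Q-\tfrac12\log\det(Q-M)\ge\tfrac12\operatorname{tr}(Q^{-1}M)\ge\frac{\operatorname{tr}M}{2(1+\beta)}.\tag{11}$$

By (P3), at the working level $j$, the quantity $F_t^j$ therefore falls in expectation by at least $\rho_t/(6(1+\beta)L)$.

In such a round we also have $F_t^j\le6e_t$. This is immediate for $j\ge1$. For $j=0$, the label differs from $\emptyset$ with probability $e_t\ge\delta$, so $H_t^0\le e_t\log(eN^2/e_t)\le Le_t$. Since $\rho_t\ge\lambda$, Lemma 4 gives

$$V_t+F_t^j\le(1+6C_1)V_t\rho_t/\lambda.\tag{12}$$

The function $(V,F)\mapsto V\log(1+F/V)$ is jointly concave and nondecreasing in each argument. Its derivative in $F$ is $V/(V+F)$. Apply the tangent inequality, the martingale property of $V_t$, and (12). Each played round then lowers $\Phi_t$ in conditional expectation by at least

$$\frac{V_t}{V_t+F_t^j}\cdot\frac{\rho_t}{6(1+\beta)L}\ge\frac{\lambda}{6(1+6C_1)(1+\beta)L}.$$

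We have $\Phi_t\ge0$ and $\Phi_0\le3\delta(J+1)\log(1+2/\delta)$. Summing over the rounds before $\min(\tau,T)$ and letting $T\to\infty$ gives $\mathbb E\tau\le C(1+\beta)\Lambda n$.

For the second bound, call a round *strong* if its action has $\|X_I^\top\Sigma_tX_I\|_{\rm op}>1$. In the other rounds (11) holds with $1$ in place of $\beta$, so their expected number is at most $C\Lambda n$.

Now consider $\det(\mathrm{Id}+\sum\Sigma_0^{1/2}X_IX_I^\top\Sigma_0^{1/2})$, with the sum over the strong rounds so far. Each strong round at least doubles it, because omitting the other rounds only enlarges the posterior covariance. After $s$ strong rounds it is at most $(1+s\beta)^d$. Hence $s\le Cd\log(2+d\beta)$. The ideal run therefore has $\mathbb E\tau\le\bar T$.

**Error of the ideal run.** The posterior error of the recommendation is at most $e_\tau$. By (P4) and Lemma 4, $e_\tau\le3C_1V_\tau$. Optional stopping for nonnegative martingales gives $\mathbb EV_\tau\le3\delta$. So the error is at most $9C_1\delta$.

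**The actual run.** It agrees with the ideal run until the first inaccurate round or the cap. An inaccurate round occurs with probability at most $\delta$. By Markov's inequality, the ideal run exceeds $T_{\max}$ with probability at most $\delta$. So ARE has error at most $(9C_1+2)\delta$ and expected length at most $\bar T+\delta T_{\max}\le2\bar T+1$.

**Running time.** Let $\eta=\delta/(T_{\max}+1)$. It suffices to draw $O(\log((J+1)/\eta))$ candidates. Each $\hat u$ is an empirical frequency over fresh posterior draws.

One copy of the variable in (4) takes at most $N^2$ re-samples in expectation, because $\sum_w\pi_w\cdot\pi_w^{-1}\le N^2$. Both $\theta$ and $\theta'$ have law $p_t$. So the second moment of this variable is at most $\mathbb E\|X_I^\top(\theta-\mu_t)\|^4\le3(d\beta)^2$.

By Chebyshev's inequality and a union bound, polynomially many draws make a round accurate with probability $1-\eta$. Optimal sets and labels are computed by comparing scores, and there are at most $T_{\max}+1$ rounds. $\square$

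## Appendix D: Proof of Theorem 3

The next construction combines the power-series idea of Bernoulli factories (Nacu and Peres 2005) with signed kernels (Lou, Bresler, and Pananjady 2024).

**Lemma 5.** *Suppose $|\psi^{(j)}|\le j!B^j$ for all $j\ge1$, and let $0<\eta<1/2$. Without knowing $u$, one can convert $O(B^2\log^3(1/\eta))$ independent draws from $\mathcal N(u,1)$ into one draw within total variation $\eta$ of $\mathcal N(\psi(u),1)$.*

*Proof.* Fix $R\ge1$ and an integer $m\ge1$, and put $\gamma=1/(2BR)$. Average the draws in $m+1$ batches to obtain $\hat u_0,\dots,\hat u_m$. With batches of size $O(B^2R^2\log(m/\eta))$, all averages are within $\gamma/12$ of $u$ with probability at least $1-\eta/2$. Condition on this event. The averages remain independent, and by symmetry they still have mean $u$.

For complex $|z|\le\gamma$, the Taylor series of $v(z)=\psi(\hat u_0+z)-\psi(\hat u_0)$ converges and satisfies $|v(z)|\le1/R$. Let $\varphi$ be the standard normal density, and expand

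$$\varphi(y-v(z))=\sum_{j\ge0}q_j(y)z^j.$$

Then $q_0=\varphi$, and $\int q_j=0$ for $j\ge1$. Cauchy's estimate gives $|q_j|\le\omega\gamma^{-j}$, where $\omega(y)=\varphi(y)e^{|y|/R+1/2}$. Define

$$q(y)=\sum_{j=0}^mq_j(y)\prod_{i=1}^j(\hat u_i-\hat u_0).$$

Each factor is at most $\gamma/6$ in absolute value, so $|q-\varphi|\le\omega/5$. Since $e^{3/2}<5$, we have $q>0$ on $[-R,R]$. Draw $Y$ from the normalized restriction of $q$ to this interval, and output $\psi(\hat u_0)+Y$. Off the conditioning event the restriction may fail to be positive, and then the output is arbitrary.

Since $\int q=1$, restricting and normalizing changes $q$ in $L^1$ by at most $2\int_{|y|>R}|q|=O(e^{-R^2/2})$. Given $\hat u_0$, the expectation of $q$ is $\sum_{j\le m}q_j\cdot(u-\hat u_0)^j$. This is within $O(12^{-m})$ in $L^1$ of the density of $\mathcal N(\psi(u)-\psi(\hat u_0),1)$. Take $R^2$ and $m$ to be large multiples of $\log(1/\eta)$. $\square$

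*Proof of Theorem 3.* Apply Lemma 5 to $\psi_I$ and to $\psi_I^{-1}$. It shows that either observation model can simulate an observation of the other by repeating the action $s=O(B^2\log^3(1/\eta))$ times.

Take a policy of expected length at most $T$ in either model, where $T\ge1$. Truncate it after $\lceil T/\delta\rceil$ steps, and simulate it with $\eta=\delta/\lceil T/\delta\rceil$. Its error increases by at most $2\delta$, and its expected length becomes at most $3sT$.

Applied to the nonlinear benchmark, this shows that $(3sn,3\delta)$ is achievable in the linear model. Run ARE for this pair. Appendix C uses only that the error parameter is at most $1/20$, so it applies. Finally, simulate ARE from nonlinear rewards in the same way. The two simulations contribute $B^4$ and logarithmic factors. $\square$

## Appendix E: Proofs for the Examples

We use two facts about a standard Gaussian vector in $\mathbb R^m$.

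**(a)** A label with $m$ values has $\operatorname{tr}\Gamma\le2\log m$. Indeed, the conditional law given the value $w$ has relative entropy $\log(1/\pi_w)$ with respect to the Gaussian, and this is at least $\|b_w\|^2/2$.

**(b)** The largest coordinate can be found with error $\delta$ by estimating every coordinate with noise variance $1/s$, for some $s=O_\delta(\log^2m)$. To see this, let $M$ be the maximum. Shifting the largest coordinate shows that the gap between the two largest exceeds $a>0$ with probability

$$\mathbb Ee^{-aM-a^2/2}\ge1-a\sqrt{2\log m}-a^2/2.$$

Take $a$ to be a small multiple of $\delta/\sqrt{\log m}$, and apply a union bound to the noise.

*Proof of Proposition 1.* Let $d=N$ and $v_i(\theta)=\theta_i$. The actions are the rows of an orthonormal Hadamard matrix, together with the probes $\alpha(e_i-e_j)$ for $i<j$, where $\alpha=2/\sqrt N$. Playing the Hadamard rows equally often gives the achievable pair, by (b).

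The vector $(e_i-e_j)/(2\alpha)$ has inner product $1$ with the probe for $(i,j)$. Its inner product with every other action is at most $1/2$ in absolute value. So the unique least-$\ell_1$ representation of $e_i-e_j$ uses that probe alone, and BRE-R plays only probes.

By symmetry and (a), every probe $x$ satisfies $x^\top\Gamma(Z^*)x\le4\alpha^2\log N/(N-1)$. Apply Lemma 1 with $W=Z^*$ and the event that the recommendation differs from the label. An error of at most $1/2$ requires

$$\sqrt{1-1/N}\le\sqrt{1/2}+5\sqrt{\frac{16\log N}{N(N-1)}\,\mathbb E\tau}.\qquad\square$$

*Proof of Proposition 2.* Let $m=K^3$. The parameter consists of independent standard normals $\zeta_b$ and $\xi_{b,l}$, for $b\in[m]$ and $l\in[K]$. Block $b$ has $2K$ arms, with scores $D\zeta_b\pm\xi_{b,l}$, where $D$ is large. An action observes either $\xi_{b,l}$ or $\alpha\zeta_b$ in unit noise. Here $\alpha^2=c_0/(6\log m)$, and $c_0\in(0,1)$ is the mutual information between the sign of a standard normal variable and one unit-noise observation of it.

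Let $b^*=\operatorname{argmax}_b\zeta_b$, and let $Z^\circ$ be the better half of block $b^*$. Then $\mathbb P(Z^*\ne Z^\circ)\to0$ as $D\to\infty$.

By (b), $b^*$ can be found with $O_\delta(m\log^3m)$ observations. After $s$ observations of $\xi_{b,l}$, its estimated sign is wrong with probability at most $s^{-1/2}$. So all $K$ signs in the selected block can be found with $O_\delta(K^3)$ further observations. This gives the achievable pair.

Now suppose that fewer than $mK$ actions have been played and none has observed a $\zeta_b$. Then $b^*$ is still uniform and independent of the $\xi$ variables. Some $\xi_{b,l}$ is unobserved, and observing it gives information $c_0/m$ about $Z^\circ$.

An observation of $\alpha\zeta_b$ is informative about $Z^\circ$ only through $b^*$. For any scalar action $x$ and convex label, Lemma 3 bounds the relative entropy of the reward given the value $w$, with respect to its marginal law, by $x^\top D_wx+(x^\top b_w)^2/2$. By (7), the mutual information is at most $\frac32x^\top\Gamma x$. By symmetry and (a), this is at most $3\alpha^2\log m/m=c_0/(2m)$ here.

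Let $D\to\infty$. By the maximal inequality, with probability $1-o(1)$ the posterior probability of $Z^*\ne Z^\circ$ stays $o(1)$ at all times. By Fano's inequality, replacing $Z^\circ$ by $Z^*$ then changes each mutual information by $o(1)$. So with probability $1-o(1)$, entropy search observes no $\zeta_b$ during its first $mK=K^4$ steps.

The probability of stopping within that period with a correct answer is therefore at most $1/m+o(1)$. Since $m\ge8$, an error of at most $1/2$ forces $\mathbb P(\tau\ge K^4)\ge1/4$ once $D$ is large. $\square$
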